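# A sharp marginal criterion for Lipschitz continuity of probust functions under elliptical distributions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The subdifferential estimate of van Ackooij, Henrion and Pérez-Aros for probust functions assumes an elliptical distribution with a continuous generator. We determine how far this assumption can be relaxed. Suppose that the constraints are affine in an $m$-dimensional random vector, with $C^1$ coefficients and nonzero rows. Suppose also that the centre of the distribution is strictly feasible and that the compact index set moves in $\mathbb R^p$ with the Aubin property. Then the probability function is locally Lipschitz for all such data exactly when the marginal of dimension $\min\{m,p+1\}$ has a locally bounded density away from the centre. For absolutely continuous laws, the estimate holds for all such data exactly when that density is continuous there. In particular, every elliptical law, singular or not, gives Lipschitz continuity if and only if $m\ge p+3$. If the constraint function is $C^2$ and the decision moves only the index set, then $p$ is replaced by $p-1$, again sharply. We prove the criterion for nonlinear convex constraints under curvature and tail conditions. An example shows that without ellipticity even bounded densities for all proper marginals do not suffice.

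**KEYWORDS** Probabilistic constraints; probust constraints; elliptical distributions; Lipschitz continuity; generalized gradients

**AMS CLASSIFICATION** 90C15; 90C34; 49J53

## 1. Introduction

The regularity of a probability function depends on the geometry of the constraints and on the distribution of the random vector. This paper studies their interplay for the *probust* function

$$\varphi(x)=\mathbb P\big(g(x,y,\xi)\le 0\quad\forall\,y\in T(x)\big).\tag{1}$$

Here $g:\mathbb R^n\times\mathbb R^p\times\mathbb R^m\to\mathbb R$ is convex in its last argument, $T:\mathbb R^n\rightrightarrows\mathbb R^p$ is a moving index set, and $\xi$ is elliptically distributed.

Van Ackooij, Henrion and Pérez-Aros [1] gave conditions under which $\varphi$ is locally Lipschitz, and they estimated its Mordukhovich subdifferential by an integral over the sphere. They require the density generator of $\xi$ to be continuous. This excludes uniform distributions on ellipsoids, Gaussian distributions truncated to ellipsoids, unbounded densities and all singular laws.

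Their approach goes back to work on finite systems [2,3]. It has also been applied to fixed infinite systems [4], set-valued mappings [5], conic constraints [6] and PDE-constrained problems [7]. The recent paper [7] retains a continuous generator even for data affine in the random vector. As far as we know, the Lipschitz and subdifferential results in this line all require a density that is at least locally bounded.

Two elementary cases indicate what is at stake. For a bounded random vector and finitely many affine inequalities with nonzero rows, changing the decision changes the feasible set inside a few slabs. Bounded densities of the one-dimensional marginals therefore give Lipschitz continuity; see [8] for related criteria. For the single nonlinear inequality $\|z\|\le x$, in contrast, every irregularity of the radial law appears in $\varphi$.

We show that a probust system lies at an exactly determined place between these cases. To each class of data we attach a dimension $N$. Lipschitz continuity throughout the class is *equivalent* to local boundedness of the $N$-dimensional marginal density away from the centre. For absolutely continuous laws, the estimate of [1] throughout the class is *equivalent* to continuity of that density away from the centre. For affine constraints with nonzero rows, under the standing assumptions of Section 2, the result is as follows.

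| Data | $N$ | Lipschitz for all data and all elliptical laws |
|---|---|---|
| $C^1$ coefficients | $\min\{m,p+1\}$ | exactly when $m\ge p+3$ |
| $C^2$ coefficients, decision acts only on $T$ | $\min\{m,p\}$ | exactly when $m\ge p+2$ |

Theorem 4.4 gives the nonlinear version, with a curvature condition and a condition on the far part of the feasible set. The necessity statements concern classes of data. An individual problem may of course be more regular.

The main tool is a bound on the density of a lower envelope of smooth functions. Its exponent is the one in the tube formula of Hotelling and Weyl [9,10]; see [11] for tubes of variable radius. Those formulae concern smooth index manifolds and small radii. We need a bound at all levels, for arbitrary compact index sets, and obtain it from a Moreau envelope and a covering argument. The gain of one dimension in the second row comes from slicing the normal segments of the index set. It uses the argument for Lipschitz continuity of nearest-point maps from [12].

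Section 2 fixes the assumptions and recalls what we use from [1]. Section 3 studies the distribution of the radius function. Section 4 proves the criterion, discusses the hypotheses and treats affine constraints.

## 2. Basic assumptions and concepts

Throughout, $m\ge2$ and $p\ge1$. We call $\xi$ *elliptical* if $\xi=\mu+\mathcal RL\zeta$, where $L$ is invertible, $\zeta$ has the uniform law $\mu_\zeta$ on $\mathbb S^{m-1}$, and $\mathcal R\ge0$ is independent of $\zeta$ [13]. The law of $\mathcal R$ is arbitrary. After an affine change of the last variable of $g$, we may assume that $\mu=0$ and that $L$ is the identity.

For $1\le N\le m$, put

$$B_N:=\|(\zeta_1,\dots,\zeta_N)\|,\qquad \mathcal R_N:=\mathcal RB_N=\|(\xi_1,\dots,\xi_N)\|.$$

By symmetry, $\mathcal R_N$ has a locally bounded (continuous) density on $(0,\infty)$ exactly when the $N$-dimensional marginal of $\xi$ has one away from the origin. We have $B_m=1$. For $N<m$, the variable $B_N$ has the density

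$$b_N(u)=c_{m,N}\,u^{N-1}(1-u^2)^{(m-N-2)/2}\qquad(0<u<1),$$

which we set equal to zero elsewhere. If $\mathcal R$ has density $f$, then $\mathcal R_N$ has density

$$\mathcal A_Nf(s):=\int_s^\infty f(t)\,b_N(s/t)\,\frac{dt}{t}\quad(N<m),\qquad \mathcal A_mf:=f.\tag{2}$$

Let $g_T(x,z):=\max_{y\in T(x)}g(x,y,z)$. A triple $(x,y,z)$ is *active* if $y\in T(x)$ and $g(x,y,z)=g_T(x,z)=0$. We consider data $(g,T,\bar x)$ with the following properties.

**(A1)** Both $g$ and $\nabla_zg$ are continuously differentiable, and $g$ is convex in $z$.

**(A2)** $T$ has closed graph and is locally bounded. Moreover, $T(\bar x)\ne\emptyset$, and $T$ has the Aubin property at $(\bar x,y)$ for every $y\in T(\bar x)$.

**(A3)** $g_T(\bar x,0)<0$.

**(A4)** There are $r_0,C_0>0$ such that, at all active triples with $x$ near $\bar x$ and $\|z\|\ge r_0$,

$$\|\nabla_{(x,y)}g\|\le C_0\|z\|\,\|\nabla_zg\|,\qquad \langle\nabla_zg,z\rangle\le\tfrac12\|z\|\,\|\nabla_zg\|.$$

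Apart from the differentiability of $\nabla_zg$, the first three assumptions are those of [1]. Assumption (A4) replaces the growth condition used there and does not involve the distribution. It holds for affine constraints with nonzero rows (Section 4.4). It also holds if $\{z\mid g_T(\bar x,z)\le0\}$ is bounded, because the function $\rho_T$ below is continuous. It will not be needed when $\xi$ is bounded.

**Definition 2.1.** A *contact point* is an active triple $(\bar x,y,z)$ at which $\nabla_zg$ is a multiple of $z$. Its *curvatures* are the $m-1$ eigenvalues of the form $\nabla^2_{zz}g/\|\nabla_zg\|$ on $z^\perp$. A curvature is *small* if it is less than $1/\|z\|$ and *large* if it is greater than $1/\|z\|$.

For $1\le k\le m$, the data are of *type $k$* if every contact point has at least $m-k$ small curvatures or at least two large ones.

All data are of type $m$. If $g$ depends on $z$ through $k$ linear forms, which may vary with $(x,y)$, then the data are of type $k$. Indeed, at a contact point the common kernel of these forms lies in $z^\perp$, and the Hessian vanishes on it. In particular, affine constraints are of type $1$.

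**Definition 2.2.** The class $\mathcal C(p,k)$ consists of all data of type $k$ that satisfy (A1)–(A4), with index space $\mathbb R^p$ and arbitrary $n$. Its subclass $\mathcal C_0(p,k)$ consists of those data for which $g$ is $C^2$ and independent of $x$. The *critical dimension* is

$$N:=\min\{m,p+k\}\ \text{ for }\mathcal C(p,k),\qquad N:=\min\{m,p+k-1\}\ \text{ for }\mathcal C_0(p,k).$$

We write $\partial$ and $D^*$ for the Mordukhovich subdifferential and coderivative [14], and $\mathbb B$ for the closed unit ball. As in [1], let

$$\rho(x,y,v):=\sup\{r\ge0\mid g(x,y,rv)\le0\},\qquad \rho_T(x,v):=\inf_{y\in T(x)}\rho(x,y,v).$$

Let $F(x):=\{v\in\mathbb S^{m-1}\mid\rho_T(x,v)<\infty\}$. For $v\in F(x)$, let $M(x,v)$ be the set of minimizing indices, and put

$$S(x,v):=\bigcup_{y\in M(x,v)}\big[\nabla_x\rho(x,y,v)+D^*T(x,y)(\nabla_y\rho(x,y,v))\big],$$

$$w(x,v):=\max_{y\in M(x,v)}\|\nabla_{(x,y)}\rho(x,y,v)\|.$$

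The following facts are contained in [1, Lemma 3.4, Propositions 3.3 and 3.6, Theorems 3.8 and 3.12]. They hold under (A1)–(A3), for $x$ in a neighbourhood $U$ of $\bar x$ on which (A2) and (A3) persist.

- The extended-valued function $\rho_T$ is continuous, and it is locally Lipschitz where finite. Moreover, $g_T(x,rv)\le0$ if and only if $r\le\rho_T(x,v)$. Hence $\varphi(x)=\mathbb P(\mathcal R\le\rho_T(x,\zeta))$.
- Where $g(x,y,0)<0$, the function $\rho$ is continuous, and it is $C^1$ where finite. With the derivatives of $g$ taken at $(x,y,\rho v)$, one has $\langle\nabla_zg,v\rangle>0$ and
$$\nabla_{(x,y)}\rho=-\frac{\nabla_{(x,y)}g}{\langle\nabla_zg,v\rangle},\qquad \nabla_v\rho=-\frac{\rho\,\nabla_zg}{\langle\nabla_zg,v\rangle}.\tag{3}$$
- There is a constant $K$ such that $\emptyset\ne S(x,v)\subseteq(K+1)\,w(x,v)\,\mathbb B$.

By (3) and (A1), $\nabla_v\rho$ is $C^1$ as well. Since $M$ and the limiting normal cone have closed graphs, $S(x,\cdot)$ has closed graph over $F(x)$, and $w(x,\cdot)$ is upper semicontinuous.

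For a nonnegative integrable Borel function $f$ on $(0,\infty)$, define

$$\varphi_f(x):=\int_{\mathbb S^{m-1}}\int_0^{\rho_T(x,v)}f(r)\,dr\,d\mu_\zeta(v),\qquad G_f(x):=\int_{F(x)}f(\rho_T(x,v))\,S(x,v)\,d\mu_\zeta(v).$$

The second integral is the set of integrals of integrable selections. The estimate of [1] for a radial density $f_{\mathcal R}$ reads

$$\partial\varphi(\bar x)\subseteq G_{f_{\mathcal R}}(\bar x).\tag{4}$$

We use only the following special case, in which the growth condition of [1] holds trivially.

**Theorem 2.3** ([1, Theorem 4.5]). *Assume (A1)–(A3). If $f\ge0$ is continuous with compact support in $(0,\infty)$, then $\varphi_f$ is locally Lipschitz on $U$, and $\partial\varphi_f(x)\subseteq G_f(x)$ for all $x\in U$.*

## 3. Distribution of the radius function

### 3.1. Lower envelopes

In this subsection, $\Lambda\ge1$, $I=[r_1,r_2]\subset(0,\infty)$, and $f\ge0$ is a Borel function. Constants $C$ depend only on $\Lambda$, $I$ and the dimensions. We write $\mathcal H^j$ for Hausdorff measure and use the coarea formula [15] freely.

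**Lemma 3.1.** *Let $r>0$, and let $\Gamma\subset\mathbb R^d$ have diameter at most $\Lambda r$. Suppose that for each $v\in\Gamma$ there is a unit vector $\nu(v)$ with*

$$\langle\nu(v),v'-v\rangle\le\Lambda\|v'-v\|^2/r\qquad\forall\,v'\in\Gamma.$$

*Then $\mathcal H^{d-1}(\Gamma)\le Cr^{d-1}$.*

**Proof.** Split $\Gamma$ into at most $C$ pieces of diameter at most $r/(4\Lambda)$, on each of which $\|\nu-e\|\le1/4$ for a fixed unit vector $e$. For two points $v,v'$ of one piece, apply the hypothesis at both points. This gives $|\langle e,v'-v\rangle|\le\|v'-v\|/2$. Thus the piece is a $2$-Lipschitz image of its projection onto $e^\perp$. ∎

**Lemma 3.2.** *Let $V\subset\mathbb R^2$ be a closed disc. Let $u$ be continuous on $V$, with $u+\|\cdot\|^2/(2\Lambda)$ concave. Then $\int_Vf(u)\,dv\le4\pi\Lambda\|f\|_1$.*

**Proof.** Let $v^*$ maximize $u$, and let $a(\tau)$ be the area of $\{u\ge u(v^*)-\tau\}$. Strong concavity gives $a(\tau)\le2\pi\Lambda\tau$.

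For $0\le\tau<\tau'$, the homothety with centre $v^*$ and ratio $\tau/\tau'$ maps the set belonging to $\tau'$ into the one belonging to $\tau$. Therefore

$$a(\tau')-a(\tau)\le a(\tau')\big(1-(\tau/\tau')^2\big)\le4\pi\Lambda(\tau'-\tau).$$

So the image of Lebesgue measure under $u$ has a density bounded by $4\pi\Lambda$. ∎

We next consider minima of strongly convex functions. Let $V\subset\mathbb R^d$ be an open ball of radius at most one. Let $Y\subset\mathbb R^q$ be nonempty and compact, of diameter at most $\Lambda$. We call $(u_y)_{y\in Y}$ a *$\Lambda$-family* if:

- the map $(y,v)\mapsto u_y(v)$ is continuous on $Y\times V$, with values in $I$;
- each $u_y$ is $C^2$, and the eigenvalues of its Hessian lie in $[\Lambda^{-1},\Lambda]$;
- each $u_y$ has a minimizer $c_y\in V$, and $\|c_y-c_{y'}\|\le\Lambda\|y-y'\|$.

We put $u:=\min_{y\in Y}u_y$ and call $y$ *active at $v$* if $u_y(v)=u(v)$. The case $q=0$ is allowed, with $\mathbb R^0$ a single point of measure one.

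**Lemma 3.3.** *For a $\Lambda$-family with $0\le q<d$,*

$$\int_Vf(u(v))\,dv\le C\sup_{s\in I}\int_s^{r_2}f(t)\,(t-s)^{(d-q-2)/2}\,dt.$$

**Proof.** The function $u$ is Lipschitz. At a point of differentiability, $\nabla u(v)=\nabla u_y(v)$ for every active $y$. Hence its critical points lie in $\{c_y\mid y\in Y\}$, which is a null set because $q<d$.

Let $\Gamma_t$ consist of the points of $u^{-1}(t)$ at which $u$ has a nonzero gradient. By the coarea formula,

$$\int_Vf(u)\,dv=\int_If(t)\,Q(t)\,dt,\qquad Q(t):=\int_{\Gamma_t}\frac{d\mathcal H^{d-1}}{\|\nabla u\|}.$$

Put $\ell_y:=u_y(c_y)$ and $A:=2\Lambda^3$, and introduce the Moreau envelope

$$s(\eta):=\min_{y\in Y}\big(\ell_y+A\|\eta-y\|^2\big)\qquad(\eta\in\mathbb R^q).$$

We claim that

$$Q(t)\le C\int_{\{s<t\}}(t-s(\eta))^{(d-q-2)/2}\,d\eta.\tag{5}$$

Since $s\ge r_1$ and the set $\{s<r_2\}$ has measure at most $C$, the lemma follows from (5) and Tonelli's theorem.

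Fix $t$. For $v\in\Gamma_t$, choose an active index $y=y(v)$ and write $r=r(v):=\|\nabla u(v)\|$. The Hessian bounds give

$$r/\Lambda\le\|v-c_y\|\le\Lambda r,\qquad t-\ell_y\ge r^2/A.\tag{6}$$

For all $y'\in Y$ and $\eta\in\mathbb R^q$, we also have

$$\begin{aligned}t\le u_{y'}(v)&\le\ell_{y'}+\tfrac\Lambda2\|v-c_{y'}\|^2\le\ell_{y'}+\Lambda^3r^2+\Lambda^3\|y-y'\|^2\\&\le\ell_{y'}+A\|\eta-y'\|^2+\tfrac A2r^2+A\|\eta-y\|^2.\end{aligned}$$

Let $D_v\subset\mathbb R^q$ be the open ball with centre $y(v)$ and radius $r(v)/(2A)$. Minimize the last inequality over $y'$. For a bound in the other direction, use $y$ in the definition of $s$, together with (6). We obtain

$$\frac{r(v)^2}{2A}\le t-s(\eta)\le A\,r(v)^2\qquad\forall\,\eta\in D_v.\tag{7}$$

Choose a maximal disjoint subfamily $(D_{v_i})$ of these balls. It is at most countable. Put $\varrho_i:=r(v_i)$.

Every $D_v$ meets some $D_{v_i}$. By (7), the numbers $r(v)$ and $\varrho_i$ then differ by a factor of at most $2A$. It follows that $\|y(v)-y(v_i)\|\le C\varrho_i$. By (6) and the Lipschitz continuity of $c$, also $\|v-v_i\|\le C\varrho_i$. Thus $\Gamma_t$ is covered by the sets

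$$\Gamma^i:=\{v\in\Gamma_t\mid\|v-v_i\|\le C\varrho_i,\ r(v)\ge\varrho_i/(2A)\}.$$

For $v,v'\in\Gamma^i$,

$$t=u(v')\le u_{y(v)}(v')\le t+\langle\nabla u(v),v'-v\rangle+\tfrac\Lambda2\|v'-v\|^2.$$

Lemma 3.1, with $\nu=-\nabla u/\|\nabla u\|$, gives $\mathcal H^{d-1}(\Gamma^i)\le C\varrho_i^{d-1}$. Using (7) once more,

$$Q(t)\le C\sum_i\varrho_i^{d-2}\le C\sum_i\int_{D_{v_i}}(t-s(\eta))^{(d-q-2)/2}\,d\eta.$$

The balls are disjoint and lie in $\{s<t\}$, so (5) follows. ∎

Weighting by the derivative with respect to the index saves one index dimension.

**Lemma 3.4.** *Consider a $\Lambda$-family with $1\le q\le d$. Suppose that $u_y(v)$ is defined for all $y$ in a ball containing $Y$. Suppose also that $\nabla_yu_y(v)$ is continuous, bounded by $\Lambda$, and $\Lambda$-Lipschitz in $y$. Let $\omega(v)$ be the maximum of $\|\nabla_yu_y(v)\|$ over the indices active at $v$. Then*

$$\int_Vf(u(v))\,\omega(v)\,dv\le C\sup_{s\in I}\int_s^{r_2}f(t)\,(t-s)^{(d-q-1)/2}\,dt.$$

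**Proof.** Let $y$ be active at $v$, and put $a:=\nabla_yu_y(v)$. Minimality gives

$$0\le\langle a,y'-y\rangle+\tfrac\Lambda2\|y'-y\|^2\qquad\forall\,y'\in Y.$$

Let $\sigma(y,v)$ be the segment from $y$ to $y-a/(2\Lambda)$. Every $\eta\in\sigma(y,v)$ then satisfies

$$\langle\eta-y,y'-y\rangle\le\tfrac14\|y'-y\|^2\qquad\forall\,y'\in Y.$$

Add this to the corresponding inequality for a point $\eta'$ of another such segment $\sigma(y',v')$. The result is $\|y-y'\|\le2\|\eta-\eta'\|$.

Let $Z$ be the closure of the union of all these segments. We have shown that there is a $2$-Lipschitz map $\pi:Z\to Y$ that equals $y$ on each $\sigma(y,v)$.

For $1\le j\le q$, let $Z_j$ be the projection of $Z$ onto the $j$th axis. For $\tau\in Z_j$, put

$$u^{j,\tau}(v):=\min\{u_{\pi(\eta)}(v)\mid\eta\in Z,\ \eta_j=\tau\}.$$

This function is lower semicontinuous in $(\tau,v)$. For fixed $\tau$, it is the envelope of a $2\Lambda$-family indexed by a compact subset of $\mathbb R^{q-1}$.

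If $\sigma(y,v)$ meets the hyperplane $\{\eta_j=\tau\}$, then $u^{j,\tau}(v)=u(v)$. This happens for an interval of values $\tau$ of length $|a_j|/(2\Lambda)$. Choosing $y$ so that $\|a\|=\omega(v)$, we get

$$f(u(v))\,\omega(v)\le2\Lambda\sum_{j=1}^q\int_{Z_j}f(u^{j,\tau}(v))\,d\tau.$$

Each $Z_j$ has diameter at most $2\Lambda$. Integrate over $V$ and apply Lemma 3.3 with $q-1$ in place of $q$. ∎

### 3.2. A weighted estimate for the radius function

For a compact interval $J\subset(0,\infty)$, write

$$\|f\|_J:=\|f\|_1+\sup_{s\in J}\mathcal A_N|f|(s).$$

From now on, constants may depend on the data, but not on the radial law.

**Proposition 3.5.** *Let the data belong to $\mathcal C(p,k)$ or to $\mathcal C_0(p,k)$, and let $N$ be the critical dimension of that class. There are a convex open neighbourhood $U$ of $\bar x$, an interval $I=[r_1,r_2]$ with $0<r_1<r_2$, and a constant $C$ such that*

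$$\int_{F(x)}f(\rho_T(x,v))\,w(x,v)\,d\mu_\zeta(v)\le C\|f\|_I\tag{8}$$

*for all $x\in U$ and all Borel functions $f\ge0$. Without (A4), the same holds for any fixed $r_0>0$ and all such $f$ that vanish beyond $r_0$.*

**Proof.** *Step 1: localization on $\{\rho_T\le r_0\}$.* The sets

$$\mathcal K(x):=\{(y,v)\mid\rho_T(x,v)\le r_0,\ y\in M(x,v)\}$$

form a locally bounded multifunction with closed graph. In Step 2 we assign to each $(\bar y,\bar v)\in\mathcal K(\bar x)$ a small product neighbourhood $U_\alpha\times Y_\alpha\times V_\alpha$ of $(\bar x,\bar y,\bar v)$, where $Y_\alpha$ is a closed ball. The interiors of finitely many of the sets $Y_\alpha\times V_\alpha$ cover $\mathcal K(\bar x)$. They therefore cover $\mathcal K(x)$ for all $x$ near $\bar x$.

On these finitely many neighbourhoods, the gradient of $\rho$ is bounded, and the values of $\rho$ lie in a compact interval $I\subset(0,\infty)$. If $N=m$, the part of (8) over $\{\rho_T\le r_0\}$ is at most $C\sup_If$, as required. So let $N<m$.

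Fix $x$. Discard those $\alpha$ for which $T(x)\cap Y_\alpha$ is empty. For the others, put

$$u_\alpha(v):=\min_{y\in T(x)\cap Y_\alpha}\rho(x,y,v),$$

and let $\omega_\alpha(v)$ be the maximum of $\|\nabla_{(x,y)}\rho\|$ over the minimizers. A pair $(y,v)\in\mathcal K(x)$ that lies in $Y_\alpha\times V_\alpha$ is also minimizing for $u_\alpha$. Hence, on $\{\rho_T\le r_0\}$,

$$f(\rho_T)\,w\le\sum_\alpha\mathbf 1_{V_\alpha}\,f(u_\alpha)\,\omega_\alpha.$$

It suffices to bound the integral of each summand by $C\|f\|_I$, uniformly in $x$.

*Step 2: the three local cases.* Use the coordinates $e\mapsto(\bar v+e)/\|\bar v+e\|$, with $e\in\bar v^\perp$, on the sphere. Let $z=\rho\bar v$. By (3), $\bar v$ is critical for $\rho(\bar x,\bar y,\cdot)$ on the sphere exactly when $(\bar x,\bar y,z)$ is a contact point.

At a contact point, differentiate $g(\bar x,\bar y,\rho v)=0$ twice along the great circle through $\bar v$ with unit tangent $e$. This gives

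$$\rho^2\,\nabla^2_{zz}g[e,e]+\|\nabla_zg\|\,(\rho''-\rho)=0.$$

The Hessian of $\rho$ in our coordinates therefore has the eigenvalues $\rho(1-\rho\kappa_i)$, where the $\kappa_i$ are the curvatures. By the definition of type $k$, one of the following cases occurs.

(a) *The triple is not a contact point.* On a small neighbourhood, some directional derivative of $\rho$ in the coordinates $e$ is at least a constant $c>0$. Then $u_\alpha$ increases with slope at least $c$ on the corresponding parallel segments. Integration along them gives the bound $C\|f\|_1$.

(b) *There are two large curvatures.* On a small neighbourhood, $\rho$ is uniformly strongly concave along planes parallel to a fixed plane. The same holds for the minimum $u_\alpha$. Lemma 3.2 and Fubini's theorem give the bound $C\|f\|_1$.

(c) *There are $d:=m-k$ small curvatures.* Split $e=(e',e'')$ with $e'\in\mathbb R^d$, so that the Hessian in $e'$ is positive definite at the base point. Choose a small ball $V$ for $e'$. By the implicit function theorem, $\rho$ has a minimizer $e'=c(x,y,e'')\in V$ of class $C^1$, for $(x,y,e'')$ in a sufficiently small product of balls. For fixed $(x,e'')$, the functions $\rho(x,y,\cdot)$ with $y\in T(x)\cap Y_\alpha$ thus form a $\Lambda$-family on $V$. The constant $\Lambda$ is independent of $(x,e'')$.

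For $\mathcal C(p,k)$, the inequality $N<m$ means $p<d$. We apply Lemma 3.3, using that $\omega_\alpha$ is bounded.

For $\mathcal C_0(p,k)$, it means $p\le d$. Here $\rho$ is $C^2$ and $\nabla_x\rho=0$, so Lemma 3.4 applies.

In both cases, integration over $e''$ gives the bound

$$C\sup_{s\in I}\int_s^{r_2}f(t)\,(t-s)^{(m-N-2)/2}\,dt.$$

By (2) and the formula for $b_N$, this is at most $C\sup_I\mathcal A_Nf$.

*Step 3: the region $\{r_0<\rho_T<\infty\}$.* Only here do we use (A4). Let $t=\rho_T(x,v)>r_0$ and $y\in M(x,v)$. Write $a:=\nabla_zg(x,y,tv)$ and $a^\perp:=a-\langle a,v\rangle v$. By (A4),

$$0<\langle a,v\rangle\le\tfrac12\|a\|\le\|a^\perp\|.$$

Suppose that $\rho_T(x,\cdot)$ is differentiable at $v$. By (3), its spherical gradient is $\nabla_{\mathbb S}\rho_T=-t\,a^\perp/\langle a,v\rangle$, whichever $y\in M(x,v)$ is used. So (3) and (A4) give $w(x,v)\le2C_0\|\nabla_{\mathbb S}\rho_T(x,v)\|$. By the coarea formula, the remaining part of (8) is at most

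$$C\int_{r_0}^\infty f(t)\,\mathcal H^{m-2}(\{\rho_T(x,\cdot)=t\})\,dt.$$

If $v'$ lies on the same level set as $v$, then $g(x,y,tv')\le0=g(x,y,tv)$. Convexity gives $\langle a,v'-v\rangle\le0$, whence

$$\langle a^\perp,v'-v\rangle\le\tfrac12\langle a,v\rangle\|v'-v\|^2\le\tfrac12\|a^\perp\|\,\|v'-v\|^2.$$

The vector $a^\perp$ is tangent to the sphere at $v$. In finitely many fixed smooth charts, the last inequality therefore becomes the hypothesis of Lemma 3.1, with $d=m-1$ and $r=1$. Thus the level sets have uniformly bounded measure, and this region contributes at most $C\|f\|_1$. ∎

## 4. Lipschitz continuity and subdifferential of the probability function

### 4.1. Preparatory results

Keep $U$ and $I$ from Proposition 3.5, and put $J:=[r_1,2r_2]$. For a finite Borel measure $\lambda$ on $(0,\infty)$, let

$$\varphi_\lambda(x):=\int_{\mathbb S^{m-1}}\lambda(\{r\mid r\le\rho_T(x,v)\})\,d\mu_\zeta(v).$$

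Let $\lambda_N$ be the image of the product of $\lambda$ and the law of $B_N$ under multiplication.

**Lemma 4.1.** *In the setting of Proposition 3.5, suppose that $\lambda_N$ has a density bounded by $D$ on $J$. Then $\varphi_\lambda$ is Lipschitz on $U$ with modulus $C(\lambda((0,\infty))+D)$. In particular, for $f\ge0$ the function $\varphi_f$ has modulus at most $C\|f\|_J$.*

**Proof.** First let $f\ge0$ be continuous with compact support in $(0,\infty)$. By Theorem 2.3 and (8), all subgradients of $\varphi_f$ on $U$ have norm at most $C\|f\|_I$. This is then a Lipschitz modulus on the convex set $U$.

For $j\ge2$, let $\Theta_j$ have a continuous density $\vartheta_j$ supported in $[1-1/j,1]$, and put

$$f_j(r):=\int_{[1/j,j]}\vartheta_j(r/t)\,\frac{\lambda(dt)}t.$$

This function is continuous with compact support in $(0,\infty)$, and $\|f_j\|_1\le\lambda((0,\infty))$.

The measure with density $\mathcal A_Nf_j$ is dominated by the multiplicative convolution of $\lambda_N$ with the law of $\Theta_j$. Since $1/2\le\Theta_j\le1$, we get $\mathcal A_Nf_j\le2D$ almost everywhere on $I$. The function $\mathcal A_Nf_j$ is continuous: for $N<m$, write it as $\int_0^1f_j(s/u)\,b_N(u)\,du/u$ and use dominated convergence. So the bound holds everywhere on $I$, and the functions $\varphi_{f_j}$ have the asserted common modulus.

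Because $\Theta_j\le1$ and $\Theta_j\to1$, we have

$$\mathbb P(t\Theta_j\le\rho_T)\to\mathbf 1_{\{t\le\rho_T\}}$$

for every $t>0$, including $t=\rho_T$. Hence $\varphi_{f_j}\to\varphi_\lambda$ pointwise. ∎

**Lemma 4.2.** *Let $f$ be a density of $\mathcal R$, and suppose that $\mathcal R_N$ has a continuous density on $(0,\infty)$. If $N=m$, let $f$ be this continuous version. Then there are continuous functions $f_j\ge0$ with compact support in $(0,\infty)$ such that $\|f-f_j\|_J\to0$.*

**Proof.** If $N=m$, multiply $f$ by suitable cutoffs that equal one on $J$. If $N\le m-2$, then $b_N$ is bounded, so $\|h\|_J\le C\|h\|_1$ for all $h$, and the assertion follows.

Let $N=m-1$. We first show that $\mathcal A_Nf$ agrees *everywhere* with the continuous density $\hat f$ of $\mathcal R_N$. Fix $s>0$. For $0<\varepsilon\le s$, put

$$k_\varepsilon(t):=\frac1\varepsilon\int_s^{s+\varepsilon}b_N(s'/t)\,ds'.$$

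Then $k_\varepsilon(t)\to b_N(s/t)$ for every $t>0$ as $\varepsilon\downarrow0$. For $s\le s'<t$ and $s'\le2s$,

$$b_N(s'/t)\le2^{N-1}\,b_N(s/t)\Big(\frac{t-s}{t-s'}\Big)^{1/2}.$$

Averaging gives $k_\varepsilon(t)\le2^Nb_N(s/t)$. By Tonelli's theorem, $\int f(t)k_\varepsilon(t)\,dt/t$ is the mean of $\hat f$ over $[s,s+\varepsilon]$. Fatou's lemma now shows that $\mathcal A_Nf(s)$ is finite, and dominated convergence gives $\mathcal A_Nf(s)=\hat f(s)$.

Since $b_N$ is lower semicontinuous on $(0,\infty)$, so is $\mathcal A_N(\min\{f,j\})$. Therefore the functions

$$\mathcal A_N(f-\min\{f,j\})=\hat f-\mathcal A_N(\min\{f,j\})$$

are upper semicontinuous. They decrease to zero, so by Dini's theorem they converge uniformly on $J$. Thus $\|f-\min\{f,j\}\|_J\to0$.

Finally, the kernel in (2) has a singularity of order $(t-s)^{-1/2}$. Hölder's inequality gives

$$\|h\|_J\le C(\|h\|_1+\|h\|_3).\tag{9}$$

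It remains to approximate $\min\{f,j\}$ in $L^1\cap L^3$ by nonnegative continuous functions with compact support. ∎

The next example supplies the lower bounds.

**Example 4.3.** For each of the two classes, with critical dimension $N$, there is a pair $(g,T)$ with $n=1$ that belongs to the class at every $\bar x>0$ and satisfies

$$\varphi(x)=\mathbb P(\mathcal R_N\le1/x),\qquad S(x,v)=\{-\rho_T(x,v)/x\}\qquad(x>0).\tag{10}$$

For $k=1$, the function $g$ is affine in $z$ with nonzero rows.

To construct it, let $l:=N-k+1$ and write $z=(z',z'',z''')\in\mathbb R^l\times\mathbb R^{k-1}\times\mathbb R^{m-N}$. For $a\in\mathbb R^l$, put

$$g_0(a,z):=\begin{cases}\langle a,z'\rangle-1,&k=1,\\ \langle a,z'\rangle^2+\|a\|^2\|z''\|^2-1,&k\ge2.\end{cases}$$

*For $\mathcal C_0(p,k)$* we have $l\le p$. Let $y'$ denote the first $l$ coordinates of $y$, and take

$$g(y,z):=g_0(y',z),\qquad T(x):=\{y\in\mathbb R^l\times\{0\}\mid\|y\|=|x|\}.$$

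*For $\mathcal C(p,k)$* we have $l\le p+1$. Let $T$ be a fixed closed ball, and take $g(x,y,z):=g_0(x\,a(y),z)$. Here $a:\mathbb R^p\to\mathbb S^{l-1}$ is smooth and maps $T$ onto the sphere; the exponential map of the sphere provides such a function. If $l=1$, which forces $k=m\ge2$, take $a\equiv1$ instead.

In both cases, the feasible set is the cylinder $\{\|(z',z'')\|\le1/x\}$. This gives the first identity in (10). Assumptions (A1)–(A3) are clear, and $g$ depends on $z$ through $k$ linear forms.

At active triples, $\|(z',z'')\|=1/x$. Hence $\nabla_{(x,y)}g$ is bounded there for $x$ near $\bar x$. Euler's identity gives $\langle\nabla_zg,z\rangle\in\{1,2\}$, and therefore $\|\nabla_zg\|\ge x$. This proves (A4).

For the second identity, note that the radius belonging to $g_0$ is homogeneous of degree $-1$ in $a$. In the first construction, the graph of $T$ is a smooth manifold for $x>0$, and

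$$D^*T(x,y)(y^*)\subseteq\{\langle y^*,y\rangle/x\},\qquad\langle\nabla_y\rho,y\rangle=-\rho.$$

In the second construction, $D^*T(x,y)(y^*)\subseteq\{0\}$ and $\nabla_x\rho=-\rho/x$. Since $S(x,v)$ is nonempty, (10) follows.

### 4.2. Main result

**Theorem 4.4.** *Let $\xi$ be elliptical. Let $\mathcal D$ be one of the classes $\mathcal C(p,k)$ and $\mathcal C_0(p,k)$, and let $N$ be its critical dimension.*

1. *The function $\varphi$ is Lipschitz near $\bar x$ for all data in $\mathcal D$ if and only if the law of $\mathcal R_N$ has a locally bounded density on $(0,\infty)$.*

2. *Suppose that $\mathcal R$ has a density $f_{\mathcal R}$, chosen continuous on $(0,\infty)$ whenever this is possible. Then $\varphi$ is Lipschitz near $\bar x$ and satisfies (4) for all data in $\mathcal D$ if and only if $\mathcal R_N$ has a continuous density on $(0,\infty)$.*

*If $\xi$ is bounded, both sufficiency statements hold without (A4).*

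**Proof.** *Sufficiency in (1).* Let $\lambda$ be the restriction of the law of $\mathcal R$ to $(0,\infty)$. Then $\varphi=\mathbb P(\mathcal R=0)+\varphi_\lambda$, and Lemma 4.1 applies.

*Sufficiency in (2).* Write $f=f_{\mathcal R}$. Take $f_j$ from Lemma 4.2, and put $\varepsilon_j:=\|f-f_j\|_J$. Applying Lemma 4.1 to the positive and negative parts of $f-f_j$ shows that $\varphi-\varphi_{f_j}$ has Lipschitz modulus at most $C\varepsilon_j$. The subdifferential sum rule and Theorem 2.3 give

$$\partial\varphi(\bar x)\subseteq G_{f_j}(\bar x)+C\varepsilon_j\mathbb B.$$

Every element of $G_{f_j}(\bar x)$ has the form $\int_{F(\bar x)}f_j(\rho_T)\,\beta\,d\mu_\zeta$ for a measurable selection $\beta$ of $S(\bar x,\cdot)$. On the set where $f_j(\rho_T)=0$, any measurable selection may be used. By (8), replacing $f_j$ by $f$ changes this integral by at most $C\varepsilon_j$. Consequently,

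$$\partial\varphi(\bar x)\subseteq G_f(\bar x)+C\varepsilon_j\mathbb B\qquad\forall\,j.$$

The integrand defining $G_f(\bar x)$ has closed values and, by (8), is integrably bounded. Its integral is therefore compact [16]. Letting $j\to\infty$ proves (4).

*Bounded $\xi$.* Choose $r_0$ larger than a bound for $\mathcal R$. All approximating functions in Lemmas 4.1 and 4.2 can be taken to vanish beyond $r_0$. So the last assertion of Proposition 3.5 suffices.

*Necessity.* Consider Example 4.3. If $\varphi$ is Lipschitz near every $\bar x>0$, then by (10) the distribution function of $\mathcal R_N$ is locally Lipschitz on $(0,\infty)$. This proves necessity in (1).

If (4) holds as well, then $\partial\varphi(\bar x)$ is a singleton for every $\bar x>0$, because $S$ is single-valued. Thus $\varphi$ is strictly differentiable at every such point [14, Theorem 4.17], and so it is $C^1$ on $(0,\infty)$. By (10), $\mathcal R_N$ has a continuous density. ∎

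The gradient formula of [1] extends along with the estimate. Suppose that the density condition in (2) holds and that $S(\bar x,v)$ is a singleton for almost every $v\in F(\bar x)$. Then $\varphi$ is strictly differentiable at $\bar x$, and (4) is an equality.

**Corollary 4.5.** *Let $\mathcal D$ and $N$ be as in Theorem 4.4.*

1. *The function $\varphi$ is Lipschitz near $\bar x$ for all data in $\mathcal D$ and all elliptical laws if and only if $m\ge N+2$. In that case, the neighbourhood and the modulus can be chosen independently of the radial law, and (4) holds for every radial density.*

2. *Estimate (4) holds, together with Lipschitz continuity, for all data in $\mathcal D$ and all radial densities locally bounded on $(0,\infty)$ if and only if $m\ge N+1$.*

**Proof.** Let $m\ge N+2$. On $(0,\infty)$, the law of $\mathcal R_N$ has the density

$$s\mapsto\mathbb E\big[\mathbf 1_{\{\mathcal R>s\}}\,\mathcal R^{-1}b_N(s/\mathcal R)\big]\le\|b_N\|_\infty/s.$$

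Lemma 4.1 gives the uniform modulus. If $\mathcal R$ has a density, the displayed function is continuous by dominated convergence, so (4) holds. If $N\ge m-1$, the choice $\mathcal R\equiv1$ violates the criterion in Theorem 4.4(1). This proves (1).

For (2), it remains to consider $N=m-1$ and $N=m$. Let $N=m-1$, and let $f$ be a radial density that is locally bounded on $(0,\infty)$. Given a compact interval $J\subset(0,\infty)$, split $f$ into a bounded part and a part that vanishes near $J$. The image of the first part under $\mathcal A_N$ is continuous on $J$, by (9) and approximation. The image of the second is continuous on $J$ by dominated convergence. So Theorem 4.4(2) applies. If $N=m$, the uniform law on a ball violates its criterion. ∎

### 4.3. Discussion of hypotheses

**The two criteria differ.** Consider the generator $(1-t)_+^\gamma$ with $\gamma>-1$. Its $N$-dimensional marginal has a generator proportional to $(1-t)_+^{\gamma+(m-N)/2}$ [13]. Lipschitz continuity throughout the class therefore holds exactly when $\gamma+(m-N)/2\ge0$. Estimate (4) holds throughout the class exactly when this inequality is strict. Taking $\gamma=-3/4$ shows that the failure in Corollary 4.5(1) already occurs for absolutely continuous laws.

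**The curvature alternative is exact.** Let $m\ge p+3$ and assume (A1)–(A4). Corollary 4.5, with $k=m-p-2$, gives Lipschitz continuity for every elliptical law, provided that each contact point has at least two large curvatures or at least $p+2$ small ones. Every other combination admits a counterexample.

Indeed, let $\alpha\le1$ and $\beta\le p+1$ be nonnegative integers, and put $j:=\min\{p,\beta\}$. Write

$$z=(z',z'',z^+,z^-)\in\mathbb R^{j+1}\times\mathbb R^{m-1-\alpha-\beta}\times\mathbb R^\alpha\times\mathbb R^{\beta-j}.$$

Take a fixed ball $T$ and a map $a:\mathbb R^p\to\mathbb S^j$ as in Example 4.3. Let

$$g(x,y,z):=\langle a(y),z'\rangle^2+\|z''\|^2+2\|z^+\|^2-x,\qquad\bar x=1,\qquad\xi=\zeta.$$

Assumptions (A1)–(A3) hold, and $\xi$ is bounded. Each contact point on the support of $\xi$ has exactly $\alpha$ large and $\beta$ small curvatures. Moreover,

$$\varphi(x)=\mathbb P\big(\|\zeta^+\|^2-\|\zeta^-\|^2\le x-1\big).$$

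Each of the blocks $\zeta^\pm$ has dimension zero or one. According as zero, one or two blocks are present, $\varphi(1+\delta)-\varphi(1-\delta)$ is of order $1$, $\sqrt\delta$ or $\delta\log(1/\delta)$. So $\varphi$ is not Lipschitz near $\bar x$.

**The $C^2$ assumption in $\mathcal C_0(p,k)$ cannot be weakened to (A1).** Let $m=3$, $p=k=1$ and $\xi=\zeta$. By Corollary 4.5, all data in $\mathcal C_0(1,1)$ give Lipschitz continuity. Now take

$$g(y,z):=z_1\cos y+z_2\sin y-b(y),\qquad b(y):=1-y^4\sin(y^{-2}),\qquad b(0):=1.$$

The function $b$ is $C^1$. With $y_j:=(2\pi j)^{-1/2}$, consider the translated index set

$$T(x):=\{-x\}\cup\{y_j-x\mid j\ge1\}.$$

Assumptions (A1)–(A4) hold at $\bar x=0$, and $\varphi(0)=1$.

We have $b(y_j)=1$ and $b'(y_j)=2y_j$. As $x\downarrow0$, the index $y_j-x$ therefore cuts off a spherical cap of probability $y_jx+o(x)$. Any fixed finite number of these caps are disjoint for small $x$. Since $\sum_jy_j=\infty$, it follows that $(1-\varphi(x))/x\to\infty$.

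**Some tail condition is needed.** Let $g(x,y,z)=xz_1-1$ with a constant index set, and let $\xi$ be a Student vector with $\nu<1$ degrees of freedom. Then (A1)–(A3) hold at $\bar x=0$, but $1-\varphi(x)$ is of order $|x|^\nu$. We do not claim that (A4) is the weakest possible tail condition.

**Ellipticity cannot be dropped.** For finite affine systems and bounded random vectors, bounded one-dimensional marginal densities suffice without any symmetry. For probust systems, even all proper marginals together do not suffice.

**Proposition 4.6.** *For every $m\ge2$, there are a bounded, absolutely continuous random vector $\xi$ in $\mathbb R^m$ and a $C^\infty$ function $g$, affine in $z$, such that the following hold for $n=p=1$ and $T\equiv[0,1]$.*

1. *The orthogonal projections of $\xi$ onto all nonzero proper subspaces have uniformly bounded densities.*
2. *One has $g(0,y,z)=z_m-1$, and the mean of $\xi$ is strictly feasible at $\bar x=0$.*
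3. *The function $\varphi$ is not Lipschitz near $\bar x=0$.*

**Proof.** Let $\eta=(\eta',\eta_m)$ have a density proportional to $(1-\|z\|^2)^{-1/2}$ on the unit ball. Its projections onto hyperplanes are uniform on balls, so all its proper marginals have bounded densities.

For $0<\varepsilon\le1$, the proper marginals of $(\eta',\varepsilon\eta_m)$ have densities at most $C/\varepsilon$. Indeed, if the map $\operatorname{diag}(1,\dots,1,\varepsilon)$ is followed by an orthogonal projection, the product of the nonzero singular values is at least $\varepsilon$.

Put $x_j:=4^{-j}$ and $\delta_j:=16^{-j}$. Choose smooth functions $\chi_j$ supported in the disjoint intervals $(x_j/3,4x_j/3)$ and equal to one on $[x_j/2,x_j]$. Let $h(z'):=\sqrt{1-\|z'\|^2}$ on $D:=\{z'\in\mathbb R^{m-1}\mid\|z'\|\le1/2\}$.

Choose a smooth $1$-periodic curve $\gamma_j$ in $D$, and let $\psi_j(y,\cdot)$ be the affine function tangent to $h$ at $\gamma_j(y)$. Since $h$ is concave, a sufficiently dense curve gives

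$$h\le\min_{y\in[0,1]}\psi_j(y,\cdot)\le h+\delta_j\quad\text{on }D.\tag{11}$$

Choose $0<\varepsilon_j\le x_j/4$ so small that the series in

$$g(x,y,z):=z_m-1-x-\sum_{j\ge1}\varepsilon_j\chi_j(x)\,\psi_j(y,z')$$

converges locally uniformly with all its derivatives.

Let $\xi$ equal $(\eta',1+x_j+\varepsilon_j\eta_m)$ with probability $2^{-j}\varepsilon_j$, and let it equal $\eta$ with the remaining probability. The choice is made independently of $\eta$. The proper marginal densities are at most $C(1+\sum_j2^{-j})$, and $\mathbb E\xi_m<1$. This proves (1) and (2).

On $[x_j/2,x_j]$, the feasible set increases with $x$. By (11), the points of the $j$th component with

$$\eta'\in D,\qquad h(\eta')-\delta_j<\eta_m\le h(\eta')$$

are feasible at $x_j$ and infeasible at $x_j-2\varepsilon_j\delta_j$. This event has $\eta$-probability at least $c\sqrt{\delta_j}$ for a constant $c>0$. Hence

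$$\frac{\varphi(x_j)-\varphi(x_j-2\varepsilon_j\delta_j)}{2\varepsilon_j\delta_j}\ge\frac{c\,2^{-j}}{2\sqrt{\delta_j}}=c\,2^{j-1}\to\infty.$$

This proves (3). ∎

### 4.4. Application

Consider the affine constraints

$$g(x,y,z)=\langle a(x,y),z\rangle-b(x,y),\tag{12}$$

where $a$ and $b$ are $C^1$. Assume (A2), and suppose that $a(\bar x,y)\ne0$ and $b(\bar x,y)>0$ for all $y\in T(\bar x)$.

Then (A1) and (A3) hold, and the data are of type $1$. At active triples with $x$ near $\bar x$, the norm $\|\nabla_zg\|=\|a\|$ is bounded away from zero. Moreover, $\langle\nabla_zg,z\rangle=b$ is bounded and $\|\nabla_{(x,y)}g\|\le C(1+\|z\|)$. This gives (A4).

Example 4.3 with $k=1$ is itself of the form (12). Therefore both directions of Theorem 4.4 and Corollary 4.5 hold within the affine class, with $N=\min\{m,p+1\}$. If $a$ and $b$ are $C^2$ and independent of $x$, they hold with $N=\min\{m,p\}$. Three consequences follow.

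- **Truncated laws.** For the uniform law on an ellipsoid, or a Gaussian law truncated to one of its level ellipsoids, estimate (4) holds for all data (12) exactly when $m\ge p+2$. For $C^2$ coefficients independent of $x$, the exact condition is $m\ge p+1$.

- **Heavy tails.** Estimate (4) holds for all data (12) and every continuous generator, with no restriction on the tail. This includes the Cauchy law, for which the growth condition of [1] fails when the rows vary with $(x,y)$.

- **Unknown radial law.** Suppose that only the centre and the shape matrix of $\xi$ are specified. If $m\ge p+3$, the infimum of $\varphi$ over any nonempty family of radial laws is Lipschitz near $\bar x$, by the uniform modulus in Corollary 4.5. For $C^2$ coefficients independent of $x$, it suffices that $m\ge p+2$. Neither bound can be lowered, even for a family consisting of a single law.
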